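\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode,amsmath,amssymb,amsthm,float,mathtools,thmtools,thm-restate}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Hamiltonian Locality Testing via Repeated Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

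\begin{abstract}
\noindent
In tolerant Hamiltonian locality testing, one queries the time evolution of an
unknown Hamiltonian in order to decide whether its normalized Frobenius distance
from being $k$-local is at most $\eps_1$ or at least $\eps_2$. Kallaugher and
Liang showed that $O\big(\sqrt{\eps_2/(\eps_2-\eps_1)^5}\big)$ evolution time
and $O\big(\sqrt{\eps_2/(\eps_2-\eps_1)^7}\big)$ non-adaptive queries suffice,
without reverse or controlled evolution. We give a short, elementary proof of
their theorem. The tester alternates the evolution with one fixed reflection,
and the analysis consists of a first-order Taylor estimate, a geometric sum, and
Markov's inequality.

In an appendix we run the same circuit at several lengths and improve the bounds
to $O\big((\eps_2-\eps_1)^{-2}\big)$ evolution time and
$O\big((\eps_2-\eps_1)^{-3}\big)$ queries.
\end{abstract}

\section{Introduction}

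A property tester answers a yes-or-no question about an object, ideally at a
small fraction of the cost of reconstructing it. It is \emph{tolerant} if it
accepts everything within distance $\eps_1$ of the property while rejecting
everything at distance $\eps_2$ or more. Here the object is a Hamiltonian $H$,
which the tester can only probe by applying $e^{-iHt}$ for durations $t \ge 0$
of its choice. We count both the number of these \emph{queries} and the sum of
their durations, the \emph{total evolution time}. The property is $k$-locality,
a standard hypothesis in Hamiltonian learning and simulation: $H$ should be a
sum of terms that each touch at most $k$ qubits.

The first locality tester is due to Bluhm, Caro, and Oufkir~\cite{BCO24}. Write
$\Delta \coloneqq \eps_2-\eps_1$. Bell sampling after one short evolution gives
a tolerant tester with evolution time $O(\Delta^{-3})$~\cite{Gut24,ADG24}, which
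Kallaugher and Liang~\cite{KL25} lowered to $O(\sqrt{\eps_2/\Delta^5})$ by their
method of Trotterized postselection. For $\eps_1 = 0$, constant $k$, and
sufficiently many qubits, their bound is now known to be
optimal~\cite{ELZ26,ACC26}. Most recently, Kale and Kallaugher~\cite{KK26}
obtained $\widetilde{O}(\Delta^{-2})$ time and
$\widetilde{O}(\eps_2^{-1}\Delta^{-3})$ queries by block-encoding $H$, using
simulated controlled evolution, Chebyshev interpolation, and linear combinations
of unitaries. When $\Delta = \Theta(\eps_2)$ those bounds are weaker than the
ones in~\cite{KL25}, so neither result implies the other.

In this work we show that the theorem of~\cite{KL25} has a much shorter proof
once postselection is replaced by a reflection.

\subsection{Our Results}

Our main contribution is a new proof of the following theorem. As
in~\cite{KL25}, the tester is time-efficient, keeps $n$ qubits of memory during
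the queries, and uses only forward, uncontrolled evolution.

\begin{restatable}{theorem}{mainthm}
\label{thm:main}
Fix $k \in \mathbb{N}$, $\delta \in (0,1)$, and $0 \le \eps_1 < \eps_2 \le 1$.
Given an $n$-qubit Hamiltonian $H$ with $\norm{H}_\infty \le 1$, one can decide
with error probability at most $\delta$ whether its distance from being
$k$-local is at most $\eps_1$ or at least $\eps_2$, using
\[
O\left(\sqrt{\frac{\eps_2}{(\eps_2-\eps_1)^7}}\log\frac1\delta\right)
\text{ non-adaptive queries and }
O\left(\sqrt{\frac{\eps_2}{(\eps_2-\eps_1)^5}}\log\frac1\delta\right)
\text{ evolution time.}
\]
\end{restatable}

With one more ingredient, a textbook Fourier series, both costs drop by a factor
of $\sqrt{\eps_2/\Delta}$. We prove this in Appendix~\ref{app:fourier}; the proof
of Theorem~\ref{thm:main} does not use it.

\begin{restatable}{theorem}{sharpthm}
\label{thm:sharp}
The task in Theorem~\ref{thm:main} can be solved using
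$O\left(\frac{\log(1/\delta)}{(\eps_2-\eps_1)^3}\right)$ non-adaptive, forward,
uncontrolled queries and $O\left(\frac{\log(1/\delta)}{(\eps_2-\eps_1)^2}\right)$
evolution time.
\end{restatable}

\begin{remark}
Compared with the locality tester of~\cite{KK26}, Theorem~\ref{thm:sharp} removes
the polylogarithmic factors in $1/\Delta$, and a further factor of $1/\eps_2$
from the query count. We do not claim that it is optimal when
$\Delta \ll \eps_2$. The lower bound on evolution time in~\cite{KK26} is
$\Omega(1/(\eps_2\Delta))$ for large $n$.
\end{remark}

\section{Proof Overview}

Let $\eps$ be the distance of $H$ from being $k$-local. Evolving half of a
maximally entangled state for a short time $\alpha$ puts amplitude
$\alpha\eps \pm O(\alpha^2)$ on the Bell states labeled by non-local
Paulis~\cite{Gut24,ADG24}. The error term forces $\alpha = O(\Delta)$, so this
signal is faint. The idea of~\cite{KL25}, which we keep along with the scaling of
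their parameters, is to let the signal build up over $m$ steps while suppressing
the local terms.

They suppress these terms by postselecting on a subspace after every step. Since
that step is not unitary, they analyze it through an auxiliary Hamiltonian $A$.
This means bounding the chance that a postselection fails, the accumulated
distance from $e^{-iAt}$, and the effect of renormalizing the state, and then
estimating the real and imaginary parts of the power series of $e^{-iAt}$.

We reflect about the same subspace instead. Two rounds of ``evolve, then
reflect'' form a unitary $V$ close to the identity, whose powers can be analyzed
directly from its own eigenvalues. If $a_m$ is the amplitude with which $V^m$
moves the state away from where it started, then:
\begin{enumerate}
\item $a_1 = \alpha\eps \pm O(\alpha^2)$, because the local terms cancel to first
order (Lemma~\ref{lem:one}).
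\item $a_m = (1 - O(t^2))\, m a_1$ for $t = m\alpha$. This holds for \emph{every}
unitary within $\alpha$ of the identity, by factoring $z^m - w^m$
(Lemma~\ref{lem:many}).
\end{enumerate}
So $a_m/t$ separates the two cases once $\alpha$ and $t^2$ are small multiples of
$\Delta$ and $\Delta/\eps_2$ respectively. Finally, $N$ runs determine an
amplitude to within $O(1/\sqrt{N})$, whatever its size, so
$N = O((t\Delta)^{-2})$ runs are enough.

The ingredients have precedents. Canceling terms of a Hamiltonian by sign flips
is dynamical decoupling~\cite{VL98}, and it is known that such unitary kicks can
replace the measurements in the quantum Zeno effect~\cite{FLP04}. Powers of a
near-identity unitary are used to magnify small deviations in~\cite{HKOT23}, and
Bell sampling is analyzed through pairs of eigenvalues in~\cite{LS25}.

\section{Preliminaries}

\subsection{Quantum Information}

We write $\norm{\cdot}$ for the length of a vector, $\norm{\cdot}_\infty$ for the
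spectral norm, and $\norm{M}_2 \coloneqq \sqrt{\Tr(M^\dagger M)/2^n}$ for the
normalized Frobenius norm of an $n$-qubit operator. As in~\cite{KL25}, the
unknown $H$ is Hermitian with $\norm{H}_\infty \le 1$, and distances are measured
in $\norm{\cdot}_2$.

Expand $H = \sum_P h_P P$ over the Paulis $P \in \{I,X,Y,Z\}^{\otimes n}$, and
let $\abs{P}$ count the non-identity factors of $P$. The $k$-local Hamiltonians
are the real span of the Paulis with $\abs{P} \le k$. Since the Paulis are
orthonormal, the distance of $H$ from being $k$-local is
\[
\eps \coloneqq \Big(\sum_{\abs{P} > k} h_P^2\Big)^{1/2}.
\]

Let $\ket{\sigma_I} \coloneqq 2^{-n/2}\sum_{x \in \{0,1\}^n}\ket{x}\ket{x}$. We
let $n$-qubit operators act on the second register, and write $I$ for the
identity in any dimension. The states $\ket{\sigma_P} \coloneqq P\ket{\sigma_I}$
form the orthonormal \emph{Bell basis}, and
$H\ket{\sigma_I} = \sum_P h_P\ket{\sigma_P}$.

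\subsection{Probability}

We need two standard facts. The first is a formula for the variance, and the
second says that square roots stabilize the variance of an estimate.

\begin{fact}
\label{fact:var}
If $z, w$ are i.i.d.\ on the complex unit circle, then
$1 - \abs{\E z}^2 = \frac12\E\abs{z-w}^2$.
\end{fact}
\begin{proof}
Take expectations in $\frac12\abs{z-w}^2 = 1 - \operatorname{Re}(z\overline{w})$.
\end{proof}

\begin{fact}
\label{fact:sqrt}
Let $a \ge 0$ and $\eta > 0$, and let $Y$ be a real random variable with
$\E(Y - a^2)^2 \le a^2\eta^2$. Then $\widehat{a} \coloneqq \sqrt{\max(Y,0)}$
satisfies $\abs{\widehat{a} - a} < 2\eta$ with probability at least $3/4$.
\end{fact}
\begin{proof}
If $a = 0$ then $Y = 0$ almost surely. Otherwise
$\abs{\widehat{a} - a} = \abs{\widehat{a}^2 - a^2}/(\widehat{a} + a) \le
\abs{Y - a^2}/a$. So $\E(\widehat{a} - a)^2 \le \eta^2$, and Markov's inequality
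applies.
\end{proof}

\section{Upper Bound}

\subsection{Algorithm}

\begin{definition}
Let $R$ be the reflection that negates $\ket{\sigma_P}$ when
$1 \le \abs{P} \le k$ and fixes all other Bell states. For a step size
$\alpha > 0$, let
\[
V \coloneqq R\,e^{-i\alpha H/2}\,R\,e^{-i\alpha H/2}, \qquad
\Pi \coloneqq I - \ket{\sigma_I}\!\bra{\sigma_I}, \qquad
a_m \coloneqq \norm[\big]{\Pi V^m\ket{\sigma_I}}.
\]
\end{definition}

\begin{algorithm}[H]
\caption{Repeated reflection, with step size $\alpha$ and length $m$}
\label{alg:main}
\begin{algorithmic}[1]
\State Prepare $\ket{\sigma_I}$ and apply $V^m$.
\State Measure $\{\Pi, I - \Pi\}$. Output $1$ on the outcome $\Pi$, and $0$ on the
other.
\end{algorithmic}
\end{algorithm}

A run outputs $1$ with probability $a_m^2$, and makes $2m$ queries of total
duration $t \coloneqq m\alpha$. The other operations are efficient. A CNOT and a
Hadamard on each pair of qubits take the Bell basis to the computational basis,
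where $\abs{P}$ is the number of pairs different from $00$. To apply $R$, we
compute this number into $O(\log n)$ scratch qubits, apply the sign, and
uncompute.

\subsection{Analysis}

We first show that a single step sees only the non-local part of $H$.

\begin{lemma}
\label{lem:one}
$\norm{V - I}_\infty \le \alpha$ and $\abs{a_1 - \alpha\eps} \le \alpha^2/2$.
\end{lemma}
\begin{proof}
View $V$ as a function of $\alpha$, so that $V(0) = R^2 = I$. By the product rule,
$V'$ is a sum of two terms of spectral norm at most $1/2$, and $V''$ is a sum of
four terms of spectral norm at most $1/4$. Integrating gives
\[
\norm{V - I}_\infty \le \alpha
\qquad\text{and}\qquad
\norm{V - I - \alpha V'(0)}_\infty \le \alpha^2/2,
\]
where $V'(0) = -\frac{i}{2}(RHR + H)$. Since $R$ fixes $\ket{\sigma_I}$,
\[
\Pi V'(0)\ket{\sigma_I} = -i\,\Pi\,\frac{R + I}{2}\,H\ket{\sigma_I}
= -i\sum_{\abs{P} > k} h_P\ket{\sigma_P},
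\]
which has length $\eps$. As $\Pi\ket{\sigma_I} = 0$, the vector
$\Pi V\ket{\sigma_I}$ is therefore within $\alpha^2/2$ of a vector of length
$\alpha\eps$.
\end{proof}

Next we show that $m$ steps multiply the amplitude by almost exactly $m$.

\begin{lemma}
\label{lem:many}
If $t = m\alpha \le 1/2$, then $(1 - 2t^2)\,m a_1 \le a_m \le m a_1$.
\end{lemma}
\begin{proof}
Diagonalize the unitary $V = \sum_r z_r\ket{v_r}\!\bra{v_r}$. Let $z$ and $w$ be
independent, each equal to $z_r$ with probability
$\abs{\langle v_r\vert\sigma_I\rangle}^2$. By Fact~\ref{fact:var}, for every
$m \ge 1$,
\begin{equation}
\label{eq:pairs}
a_m^2 = 1 - \abs[\big]{\bra{\sigma_I}V^m\ket{\sigma_I}}^2
= 1 - \abs{\E z^m}^2 = \tfrac12\E\abs{z^m - w^m}^2.
\end{equation}
Now fix $z$ and $w$, put $u \coloneqq z/w$, and factor
\[
\abs{z^m - w^m} = m\,\abs{z - w}\,\abs{G},
\qquad\text{where } G \coloneqq \frac1m\sum_{j=0}^{m-1}u^j.
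\]
Since $\norm{V - I}_\infty \le \alpha$, we have
$\abs{u - 1} = \abs{z - w} \le 2\alpha$, so any two of $1, u, \dots, u^{m-1}$ are
within $2m\alpha = 2t$ of each other. Applying Fact~\ref{fact:var} to a uniformly
random one of these powers gives $1 - \abs{G}^2 \le 2t^2$, and hence
$1 - 2t^2 \le \abs{G} \le 1$. Substituting into \eqref{eq:pairs} and using
$a_1^2 = \frac12\E\abs{z-w}^2$ proves the lemma.
\end{proof}

It remains to choose the parameters.

\mainthm*
\begin{proof}
Recall that $\Delta = \eps_2 - \eps_1$, and set
\[
t \coloneqq \frac14\sqrt{\frac{\Delta}{\eps_2}}, \qquad
m \coloneqq \left\lceil\frac{1}{\sqrt{\eps_2\Delta}}\right\rceil, \qquad
\alpha \coloneqq \frac{t}{m} \le \frac{\Delta}{4}, \qquad
N \coloneqq \left\lceil\frac{64}{t^2\Delta^2}\right\rceil.
\]
By Lemmas~\ref{lem:one} and~\ref{lem:many}, and since $2t^2\eps_2 = \Delta/8$,
\begin{align*}
\eps \le \eps_1 &\implies a_m/t \le \eps_1 + \Delta/8,\\
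\eps \ge \eps_2 &\implies a_m/t \ge (1 - 2t^2)(\eps_2 - \Delta/8)
\ge \eps_2 - \Delta/4.
\end{align*}
Let $Y$ be the average output of $N$ runs of Algorithm~\ref{alg:main}. It has mean
$a_m^2$ and variance at most $a_m^2/N$. So by Fact~\ref{fact:sqrt}, with
probability at least $3/4$,
\[
\abs[\big]{\sqrt{Y} - a_m} < 2/\sqrt{N} \le t\Delta/4.
\]
In that event, comparing $\sqrt{Y}/t$ with $(\eps_1 + \eps_2)/2$ gives the right
answer. By Hoeffding's inequality, a majority vote over $O(\log(1/\delta))$ such
tests errs with probability at most $\delta$. (For $\delta \ge 1/2$, a coin flip
suffices.)

All queries are fixed in advance. Both quantities that we rounded up are at least
$1$, so $m = O(1/\sqrt{\eps_2\Delta})$ and $N = O(\eps_2/\Delta^3)$. Each test
thus makes $2mN = O(\sqrt{\eps_2/\Delta^7})$ queries, of total duration
$tN = O(\sqrt{\eps_2/\Delta^5})$.
\end{proof}

\appendix
\section{Faster Tolerant Testing with Several Run Lengths}
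\label{app:fourier}

The factor $1 - 2t^2$ in Lemma~\ref{lem:many} is what forced us to take $t$ small.
Here we cancel this distortion by taking a signed combination of runs of different
lengths, in the spirit of parameter-shift rules~\cite{WIWL22,The23}. The
coefficients come from the following identity.

\begin{fact}
\label{fact:fourier}
For odd $j \ge 1$ let $c_j \coloneqq \frac{16}{\pi}(-1)^{(j-1)/2}j^{-3}$. Then for
$\abs{x} \le \pi/2$,
\[
2x^2 = \sum_{j\text{ odd}} c_j\,(1 - \cos jx).
\]
\end{fact}
\begin{proof}
The Fourier sine series
$y(\pi - y) = \frac{8}{\pi}\sum_{j\text{ odd}} j^{-3}\sin jy$ holds on $[0,\pi]$.
Subtract its value at $y = \pi/2 - x$ from its value at $y = \pi/2$, and double
the result.
\end{proof}

\sharpthm*
\begin{proof}
Set $m \coloneqq \lceil 26/\Delta\rceil$ and $\alpha \coloneqq 1/(2m)$. With $z, w$
as in the proof of Lemma~\ref{lem:many}, write $z/w = e^{i\omega}$ with
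$\abs{\omega} \le \pi$. From $2\abs{\omega}/\pi \le \abs{z - w} \le 2\alpha$ we get
$\abs{\omega} \le \pi\alpha$, and \eqref{eq:pairs} reads
$a_\ell^2 = \E[1 - \cos\ell\omega]$ for every $\ell \ge 1$. We will estimate
\[
b \coloneqq \frac{1}{\alpha}\sqrt{\E[\omega^2/2]} \le \frac{\pi}{\sqrt2}.
\]
This is close to $\eps$. Indeed,
$(1 - \alpha^2)\,\omega^2/2 \le 1 - \cos\omega \le \omega^2/2$ because
$\omega^2/12 \le \alpha^2$. Hence
$0 \le b - a_1/\alpha \le \alpha^2 b \le \alpha/2$, and Lemma~\ref{lem:one} gives
$\abs{b - \eps} \le \alpha$.

Since $\abs{m\omega} \le \pi/2$, we may average Fact~\ref{fact:fourier} at
$x = m\omega$. This and the inequality $1 - \cos x \le x^2/2$ give, respectively,
\[
b^2 = \sum_{j\text{ odd}} c_j\,a_{jm}^2
\qquad\text{and}\qquad
a_{jm} \le \frac{jb}{2}.
\]
For each odd $j \le m$, let $Y_j$ be the average output of
$N_j \coloneqq \lceil m^2 j^{-5/2}\rceil$ independent runs of
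Algorithm~\ref{alg:main} with step size $\alpha$ and length $jm$. Let
$Y \coloneqq \sum_j c_jY_j$, summed over these $j$. Using $a_{jm}^2 \le a_{jm}$ for
the bias,
\begin{align*}
\abs{\E Y - b^2} &\le \sum_{j > m}\frac{16}{\pi j^3}\cdot\frac{jb}{2}
\le \frac{8b}{\pi m},\\
\operatorname{Var} Y &\le \sum_{\text{odd } j \le m}\frac{c_j^2\,a_{jm}^2}{N_j}
\le \left(\frac{8b}{\pi m}\right)^2\sum_{j \ge 1} j^{-3/2}
\le 3\left(\frac{8b}{\pi m}\right)^2.
\end{align*}
So $\E(Y - b^2)^2 \le b^2(6/m)^2$. By Fact~\ref{fact:sqrt}, with probability at
least $3/4$ the estimate $\sqrt{\max(Y,0)}$ is within $12/m + \alpha < \Delta/2$ of
$\eps$. We compare it with $(\eps_1 + \eps_2)/2$ and take a majority vote as
before.

A run of length $jm$ takes time $j/2$, so one test has evolution time at most
\[
\sum_{j \le m}\big(m^2j^{-5/2} + 1\big)\frac{j}{2} \le 2m^2 = O(\Delta^{-2}).
\]
Every query has duration $\alpha/2 = 1/(4m)$, so the test makes at most
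$8m^3 = O(\Delta^{-3})$ queries, all fixed in advance.
\end{proof}

\end{document}
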